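\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}

\title{Nonlinear autoencoders learn structure invisible to PCA from linearly many samples, with an exact threshold for ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single nonlinear neuron, trained as an autoencoder, can find a direction that leaves no trace in the covariance of the data. Conde Mendes et al.\ proved this in the spiked cumulant model for gradient flow on the population loss, for correlation exponents $2$ and $3$, and up to the first time of weak recovery. We analyze the same flow on the empirical loss, with $n=\alpha d$ samples in dimension $d$ and a uniformly random start.
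\\
For ReLU and leaky ReLU we determine the exact sample threshold. For ReLU it is $2/\beta^2$, where $\beta$ is the strength of the visible spike; this is twice the threshold of PCA. Below it, neither spike is recovered at any time. Above it, the visible spike is recovered after a time of order $\log d$ whose constant we compute, and the hidden spike follows under explicit conditions on the latent variables.
\\
For general activations we prove a recovery criterion of arbitrary order at large constant $\alpha$. Finally, for every finite correlation exponent and every $\alpha>1/\beta^2$, we give an activation that recovers both spikes. This matches the threshold predicted for approximate message passing.
\end{abstract}

\section{Introduction}

Spiked models tell us exactly how many samples PCA needs to find a planted direction \cite{bbp}. Much less is known about how many samples a nonlinear network needs when it is trained by a gradient method from a random start. The initial overlap with the signal is of order $d^{-1/2}$. With $n\asymp d$ samples, the error in the empirical gradient is of order one, and the same data are reused for a time that diverges with $d$.

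Conde Mendes et al.\ \cite{source} proposed a minimal setting in which nonlinearity is necessary: one of two planted directions is invisible to the covariance, yet a one-neuron autoencoder finds it. Their main theorem concerns the population loss. At finite sample size, their evidence consists of a replica computation for the global minimizer and of simulations. In this work we prove what the training dynamics does at finite sample size.

\paragraph{The spiked cumulant model.}
The model originates in \cite{bardone,szekely}. As in Section 4 of \cite{source}, the normalized spikes $u,v$ are orthonormal, and we choose coordinates with $u=e_1$, $v=e_2$. A sample is
\begin{equation}
x=(y_1,y_2,g),\qquad y_1=\lambda+Z_1,\qquad y_2=c_\nu(\nu+Z_2),\qquad c_\nu=(1+\E\nu^2)^{-1/2},
\end{equation}
where $(Z_1,Z_2,g)\sim\mathcal N(0,I_d)$ is independent of the latent variables $(\lambda,\nu)$. The latents are centered and sub-Gaussian, with $\beta:=\E\lambda^2>0$ and $\E[\lambda\nu]=0$. (Sub-Gaussianity follows from the square integrability of the likelihood ratio assumed in \cite{source}.) The covariance $I+\beta uu^\top$ does not involve $v$. The \emph{correlation exponent} $k^\star\ge2$ of \cite{source} is the least $k$ with $\E[\lambda^k\nu]\neq0$.

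\paragraph{The analyzed autoencoder.}
Given independent samples $x_1,\dots,x_n$ and a unit vector $w$, the reconstruction loss is
\[
\frac1{2n}\sum_{\mu=1}^n\|x_\mu-w\,\sigma(w^\top x_\mu)\|^2=\text{const}-F_n(w),\qquad F_n(w)=\frac1n\sum_{\mu=1}^n f(w^\top x_\mu),\qquad f(z)=z\sigma(z)-\tfrac12\sigma(z)^2 .
\]
We study its spherical gradient flow, started independently of the data:
\begin{equation}\label{eq:flow}
\dot w=\cV(w):=(I-ww^\top)\nabla F_n(w),\qquad w(0)\sim\mathrm{Unif}(\mathbb S^{d-1}).
\end{equation}
The overlaps are $m=(m_u,m_v)=(w^\top u,w^\top v)$. We write ``w.h.p.'' for ``with probability tending to one as $d\to\infty$'', and $Z$ always denotes an independent standard Gaussian. Our first key result (Section~\ref{sec:relu}) is the following.
\begin{center}
\textbf{The ReLU autoencoder learns above $\alpha=2/\beta^2$ and never learns below it.}
\end{center}
For the latent distribution used in the main experiments of \cite{source}, both spikes are recovered when $\alpha>2$ and neither is when $\alpha<2$. Section~\ref{sec:general} treats general activations at large $\alpha$. Our second key result (Section~\ref{sec:linear}) is that a different activation removes the factor two.
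\begin{center}
\textbf{For every $k^\star<\infty$, a nonlinear autoencoder can recover both spikes as soon as PCA recovers one.}
\end{center}

\paragraph{Gradient methods from a random start.}
When the signal enters the loss at second order, online SGD needs order $d\log d$ samples in the setting of \cite{bgj}; see \cite{bardone} for dependent latents. For phase retrieval, full-batch gradient descent succeeds with $d\,\mathrm{polylog}\,d$ samples \cite{chen}. For a truncated quadratic single-index model, \cite{kov} reaches $n=Cd$ with a large constant $C$, without a time bound for the spherical flow and in logarithmic time from a small initialization. Langevin dynamics in the spiked matrix model is followed from a random start in \cite{dmft}.

The idea that the threshold of gradient flow is set by an outlier of the Hessian at uninformative states is due to Sarao Mannelli et al.\ \cite{sarao1,sarao2}. Montanari and Wang \cite{mw} characterize this outlier rigorously after a bounded number of steps in multi-index models, through the mean-field equations, and state its link with recovery as an open problem. Our ReLU theorem follows this scenario. The main work is to prove which uninformative states the flow reaches in a nonsmooth, nonconvex landscape. This is what gives an explicit threshold, statements valid at all times, and control of a second spike that produces no outlier.

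\section{Population baseline}\label{sec:base}

Let $\hat f_k=\E[f(Z)\He_k(Z)]$, and define
\begin{equation}
\gamma(m)=\E[\nu f'(m\lambda+Z)],\qquad\text{so that}\qquad \gamma^{(p)}(0)=\hat f_{p+1}\,\E[\lambda^p\nu].
\end{equation}
Up to the factor $c_\nu$, this is the force on $m_v$ at overlaps $(m,0)$ (Lemma~\ref{lem:pop}). The constants $C_2$ and $C_{p,1}$ of \cite{source} are negative multiples of $\hat f_2$ and $\gamma^{(p)}(0)$. In this notation, Theorem 4.2 of \cite{source} says the following about the flow with $n=\infty$.
\begin{itemize}[nosep]
\item If $\hat f_2>0$ and $\gamma^{(p)}(0)\ne0$ for $p=2$ or $p=3$, both spikes are weakly recovered in time $\Theta(\log d)$.
\item If $\hat f_2>0$, all $\gamma^{(p)}(0)$ vanish, and a further sign condition holds, only $u$ is recovered at that time.
\item If $\hat f_2\le0$, neither spike is recovered in time $o(\sqrt d)$.
\end{itemize}
Table~\ref{tab} compares its positive part with our results. Our proofs do not use it.

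\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Activation & Samples & Hidden spike recovered for & Times covered\\
\midrule
\cite{source}, Theorem 4.2 & general & $n=\infty$ & $\gamma^{(p)}(0)\neq0$, $p\in\{2,3\}$ & until first recovery\\
Theorem~\ref{thm:relu} & (leaky) ReLU & $\alpha>\alpha_c$, sharp & symmetric $\lambda$, $\gamma(m_\star)\ne0$ & all\\
Theorem~\ref{thm:general} & general & $\alpha\ge\alpha_0$ & $\gamma^{(p)}(0)\neq0$, any $p$ & until first recovery\\
Theorem~\ref{thm:linear} & nearly linear & $\alpha>1/\beta^2$ & every $k^\star<\infty$ & all $t\ge C\log d$\\
\bottomrule
\end{tabular}
\caption{\textbf{Recovery guarantees for spherical gradient flow from a uniformly random start.}}\label{tab}
\end{table}

\section{ReLU autoencoder: the exact sample threshold}\label{sec:relu}

Let $\sigma(z)=\max(z,az)$ with $a\in[0,1)$, and put $b=2a-a^2$. Then $f(z)=D(z)z^2/2$, where $D(z)=1$ for $z\ge0$ and $D(z)=b$ for $z<0$. For $V\in(0,1)$ set
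\[
r_j(V)=\frac12\Big(\frac V{1-V}\Big)^j+\frac12\Big(\frac{bV}{1-bV}\Big)^j,\qquad z(V)=\frac{1+\alpha r_1(V)}{\alpha V}.
\]
The functions $r_1$, $r_2$ and $r_2/r_1$ increase from $0$ to $\infty$; for the last one, use $Vr_j'=j(r_j+r_{j+1})$ and $r_2^2\le r_1r_3$. We can therefore define $V_0,V_1,V_c$ by
\[
\alpha r_2(V_0)=1,\qquad \alpha\beta r_1(V_1)=1,\qquad r_2(V_c)=\beta r_1(V_c),
\]
and then
\begin{equation}\label{eq:constants}
\alpha_c=\frac1{r_2(V_c)},\qquad E_0=z(V_0),\qquad E_1=z(V_1),\qquad m_\star^2=\frac{1-\alpha r_2(V_1)}{1+\alpha\beta r_2(V_1)}.
\end{equation}
By monotonicity, $\alpha-\alpha_c$ and $V_0-V_1$ have the same sign. Since $z'=(\alpha r_2-1)/(\alpha V^2)$, the function $z$ has its strict minimum at $V_0$. For ReLU ($a=0$),
\[
\alpha_c=\frac2{\beta^2},\qquad E_1-E_0=\Big(\sqrt{\frac\beta2}-\frac1{\sqrt{\alpha\beta}}\Big)^2,\qquad m_\star^2=\frac{1-2/(\alpha\beta^2)}{1+2/(\alpha\beta)}.
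\]

\begin{theorem}[Sharp threshold for gradient flow on the empirical loss]\label{thm:relu}
Let $\sigma(z)=\max(z,az)$ with $a\in[0,1)$, let $n/d\to\alpha\in(0,\infty)$, and consider the flow \eqref{eq:flow}.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<\alpha_c$, \textbf{neither spike is ever recovered}: $\sup_{t\ge0}|m(t)|\to0$ in probability.
\item If $\alpha>\alpha_c$, the flow \textbf{recovers $u$}. There are a constant $\epsilon>0$ and a random time $T$ with
\[
\frac T{\log d}\to c_\star:=\frac1{2(E_1-E_0)}\quad\text{in probability},
\]
such that w.h.p.\ $|m_u(T)|\ge\epsilon$ and $\inf_{t\ge T}|m(t)|\ge\epsilon$. If the law of $\nu$ is symmetric, then also $\inf_{t\ge T}|m_u(t)|\ge\epsilon$ w.h.p. For every $c<c_\star$, $\sup_{t\le c\log d}|m(t)|\to0$ in probability.
\item If $\alpha>\alpha_c$, the law of $\lambda$ is symmetric and $\gamma(m_\star)\ne0$, the flow also \textbf{recovers $v$}. There are constants $\epsilon',C>0$ such that w.h.p.\ the set $\{t\ge T:|m_v(t)|<\epsilon'\}$ is bounded and has Lebesgue measure at most $C$.
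\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:relu}.

\begin{proof}[Idea of the proof]
We compare the flow with a \emph{null flow}, trained on the same data with both signal coordinates erased. The Hessian of $F_n$ depends only on the signs of the preactivations, and it does not change when a sample $x_\mu$ is replaced by $-x_\mu$ with its weight held fixed. From this symmetry we deduce that all approximate critical points of the null loss together carry only $e^{o(n)}$ sign patterns, and that each of these patterns has the spectrum of a pattern drawn at random. For ReLU, the Hessian then behaves like the covariance of a random half of the sample. This explains the factor two.

Next we expand the response of the flow to its initial condition in a series with nonnegative terms. The series shows that the null flow brings $2F_n$ close to its maximum $E_0$ in bounded time. Below $\alpha_c$, a Gaussian comparison gives a barrier around $m=0$ which the flow can then never cross. Above $\alpha_c$, the Hessian has an outlier $E_1$, and the two flows separate at rate $E_1-E_0$. Finally, a second use of the sign symmetry shows that any later resting point with $m_v=0$ has $m_u^2=m_\star^2$. The force on $m_v$ there is proportional to $\gamma(m_\star)$, so no such point exists.
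\end{proof}

\paragraph{Connection with the correlation exponent.}
Here $\gamma(m)=\frac{1-b}2\E[\nu|m\lambda+Z|]$. This function is analytic, and all even Hermite coefficients of $|z|$ are nonzero. Also, $m_\star^2$ increases strictly with $\alpha$, because $\alpha r_2(V_1)=r_2(V_1)/(\beta r_1(V_1))$ decreases. Hence, if $\E[\lambda^p\nu]\neq0$ for some even $p$, then $\gamma(m_\star)\ne0$ for all but finitely many $\alpha>\alpha_c$.

In the main experiments of \cite{source}, $\lambda\sim\mathcal N(0,1)$ and $\nu=\pm\sqrt2$ according to whether $|\lambda|$ is above or below its median. Both laws are symmetric. Since $\E_Z|m\lambda+Z|$ increases strictly with $|\lambda|$, we have $\gamma(m)>0$ for all $m\ne0$. The ReLU threshold for both spikes is therefore exactly $\alpha=2$.

\section{General activations: linearly many samples}\label{sec:general}

In this section we assume that $f'$ is absolutely continuous and that $f''$ has bounded variation on $\R$. This covers the linear, ReLU, $\tanh$, ELU, Swish, sigmoid and GELU activations without smoothing. It excludes nonlinear polynomials.

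\begin{theorem}[Recovery criterion of arbitrary order]\label{thm:general}
Consider the flow \eqref{eq:flow}. The constants $\epsilon>0$ and $\alpha_0$ below do not depend on $d$ or $n$.
\begin{enumerate}[label=(\roman*)]
\item Let $\hat f_2>0$ and $\hat f_{p+1}\E[\lambda^p\nu]\ne0$ for some $p$. There are $\epsilon,\alpha_0$ such that, for $n\ge\alpha_0d$, w.h.p.\ there is a time $T=\Theta(\log d)$ with $|m_u(T)|\ge\epsilon$ and $|m_v(T)|\ge\epsilon$.
\item Let $\hat f_2>0$ and $\hat f_{p+1}\E[\lambda^p\nu]=0$ for all $p$. There is $\epsilon$ such that, for every $\delta>0$ and $n\ge\alpha_0(\delta)d$, w.h.p.\ there is a time $T=\Theta(\log d)$ with $|m_u(T)|\ge\epsilon$ and $\sup_{t\le T}|m_v(t)|\le\delta$.
\item Let $\hat f_2\le0$. For every $L>0$ and $n\ge\alpha_0(L)d$, $\sup_{t\le L\log d}|m(t)|\to0$ in probability.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:general}.

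\begin{proof}[Idea of the proof]
The error in the empirical gradient is much larger than $d^{-1/2}$, but it almost cancels in the difference between the flow and the null flow. This difference is governed by the Hessian, which concentrates uniformly when $n/d$ is large. It grows along $u$ until $m_u$ is a small constant. At that point the force $c_\nu\gamma(m_u)$ exceeds the sampling error.
\end{proof}

\paragraph{Comparison with the population result.}
Item (i) replaces infinitely many samples by $O(d)$, and $p\in\{2,3\}$ by any $p$. The overlap $\epsilon$ no longer depends on the failure probability. Items (ii) and (iii) are finite-sample counterparts of the negative results of \cite{source}. Item (ii) needs no extra sign condition, but the quantitative bounds in both are weaker than those available at $n=\infty$.

\section{Nonlinearity need not cost samples}\label{sec:linear}

The authors of \cite{source} observed that each nonlinearity they considered needs more samples than PCA. Theorem~\ref{thm:relu} proves this for the leaky ReLU family, since $\beta^2\alpha_c=r_2(V_c)/r_1(V_c)^2>1$. The gap can nevertheless be made arbitrarily small, with no symmetry assumption on the latents.

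\begin{theorem}[Recovery of both spikes down to the PCA threshold]\label{thm:linear}
Let $k^\star<\infty$ and $n/d\to\alpha\in(1/\beta^2,\infty)$. Take
\[
\sigma(z)=z+\varsigma\sin(\omega z+\pi/8),
\]
with $\omega>0$ small enough and then $\varsigma>0$ small enough, both independent of $d$. There are constants $\epsilon,C>0$ such that w.h.p.\ $|m_u(t)|\ge\epsilon$ and $|m_v(t)|\ge\epsilon$ for all $t\ge C\log d$.
\end{theorem}

The full proof is in Appendix~\ref{app:linear}. The value $1/\beta^2$ is the threshold derived in Result 3.2 of \cite{source} for approximate message passing, which is conjectured to be optimal among efficient algorithms.

\begin{proof}[Idea of the proof]
The flow settles within $O(\varsigma^2)$ of the top principal component, and we compute the first-order correction. Its $v$-component is proportional to $\E[\nu\sin(c\omega\lambda+\pi/4)]$ for some $c\neq0$. No derivative of the sine vanishes at $\pi/4$, so any nonzero moment $\E[\lambda^k\nu]$ is detected.
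\end{proof}

\section{Conclusion}

We proved that the advantage of nonlinear autoencoders over PCA holds for gradient flow on a training set of size proportional to the dimension. For ReLU and leaky ReLU, the sample threshold and the recovery time are explicit. The main limitations are the following. Recovery of $v$ at the sharp threshold uses the symmetry of $\lambda$. We bound the final overlaps from below but do not compute them, and the overlap with $v$ in Theorem~\ref{thm:linear} is a small constant, of order $\varsigma^2$. The critical case $\alpha=\alpha_c$, exact thresholds for other activations, and wider networks are not treated.

\appendix

\section{The null flow and the escape from it}

Write the data matrix as $X=(Y,G)$, where $Y=(Y_1,Y_2)$ holds the first two columns and $G$ is an independent standard Gaussian matrix. Constants may depend on $\sigma$, on the latent law and, except in Appendix~\ref{app:general}, on $\alpha$. There is a constant $K\ge1$ such that $\|X\|^2\le Kn$ with probability at least $1-e^{-cn}$. On this event $\cV$ is bounded and Lipschitz on the unit ball, uniformly in $d$, which we use without comment. When we condition on $G$, we only assume $\|G\|^2\le Kn$. The standard concentration inequalities that we invoke by name are in \cite{vershynin}.

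Let $w(0)=W(0)/\|W(0)\|$ with $W(0)\sim\mathcal N(0,I_d/d)$, and let $\bar W(0)$ be the projection of $W(0)$ on $\{u,v\}^\perp\simeq\R^{d-2}$. The \emph{null flow} $\bar w$ is the flow \eqref{eq:flow} for the data $G$, started at $\bar W(0)/\|\bar W(0)\|$. It is independent of $(Y,W_1(0),W_2(0))$; auxiliary trajectories are used for a similar purpose in \cite{chen}. Since the rows of $Y$ are independent and centered,
\begin{equation}\label{eq:zeta}
\dot{\bar w}=\cV(\bar w)-\zeta,\qquad \zeta(t)=\Big(\tfrac1nY^\top f'(G\bar w(t)),\,0\Big),\qquad \E\big[\|\zeta(t)\|^2\mid G,\bar W(0)\big]\le C/n .
\end{equation}

\begin{lemma}[Population loss]\label{lem:pop}
Let $f'$ be Lipschitz. For $|m|\le1$ put $\xi_m=m_uy_1+m_vy_2+\sqrt{1-|m|^2}\,Z$ and $\Phi(m)=\E f(\xi_m)$. Then $\Phi$ is smooth,
\[
\Phi(m)=\Phi(0)+\tfrac12\beta\hat f_2m_u^2+O(|m|^3),\qquad \partial_{m_v}\Phi(m_u,0)=c_\nu\gamma(m_u),
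\]
and $\gamma$ is real analytic on $\R$ with $\gamma^{(p)}(0)=\hat f_{p+1}\E[\lambda^p\nu]$.
\end{lemma}
\begin{proof}
Given the latents, $\xi_m$ is Gaussian with mean $m_u\lambda+c_\nu m_v\nu$ and variance $1-(1-c_\nu^2)m_v^2\ge c_\nu^2$. Differentiating its density gives smoothness and the two formulas. The terms in $m_v^2$ cancel because $c_\nu^2\E\nu^2=1-c_\nu^2$. The function $x\mapsto\E f'(x+Z)$ extends to an entire function, bounded by $C(1+|x|)e^{(\operatorname{Im}x)^2/2}$, whose $p$-th derivative at $0$ is $\hat f_{p+1}$. As the latents are sub-Gaussian, $\gamma$ is holomorphic in a strip around $\R$.
\end{proof}

The next lemma is a standard cone estimate. In Appendices~\ref{app:general} and~\ref{app:linear} we also apply it to pairs of trajectories, following an idea of \cite{jin}.

\begin{lemma}[Cone estimate]\label{lem:cone}
Let $0<\eta\le\kappa/16$ and $\vartheta=8\eta/\kappa$. On a time interval, let $\phi(t)$ be an $\eta$-Lipschitz path of unit vectors, and let $H(t)$ be symmetric with $H\phi=\kappa\phi$ and $H\preceq0$ on $\phi^\perp$. Let $\Delta$ be absolutely continuous with $\|\dot\Delta-H\Delta-\zeta\|\le\eta\|\Delta\|$, for some path $\zeta$. Then $p=|\phi^\top\Delta|$ and $q=\|(I-\phi\phi^\top)\Delta\|$ satisfy, almost everywhere,
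\begin{align*}
(p+q)'&\le(\kappa+4\eta)(p+q)+2\|\zeta\|,\\
(q-\vartheta p)'&\le4\eta(q-\vartheta p)+2\|\zeta\|,\\
(p-\vartheta q)'&\ge(\kappa-4\eta)(p-\vartheta q)-2\|\zeta\|.
\end{align*}
\end{lemma}
\begin{proof}
Differentiation shows that $|\dot p-\kappa p|$ and $\dot q$ are both at most $2\eta(p+q)+\|\zeta\|$. Combine these bounds, using $\vartheta\le1/2$ and $\vartheta(\kappa-4\eta)\ge4\eta$.
\end{proof}

In our applications, $\Delta$ is a random path with $\|\Delta(0)\|=O_P(d^{-1/2})$ and $\|\dot\Delta\|\le C\|\Delta\|+\|\zeta\|$, where $\zeta$ is given by \eqref{eq:zeta}. By Gr\"onwall's inequality,
\begin{equation}\label{eq:short}
\sup_{t\le T}\|\Delta(t)\|=O_P(d^{-1/2})\quad\text{for each fixed }T.
\end{equation}
Let $\tau_r=\inf\{t:\|\Delta(t)\|\ge r\}$.

\begin{lemma}[Escape]\label{lem:escape}
Let $\Delta$ be such a path. Suppose that, for fixed $\kappa,\eta,r,t_0$, the hypotheses of Lemma~\ref{lem:cone} hold w.h.p.\ on $[t_0,\tau_r]$, and that
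\begin{equation}\label{eq:seed}
\lim_{T\to\infty}\limsup_{d\to\infty}\PP\big(\|\Delta(T)\|\le e^{\kappa T/2}d^{-1/2}\big)=0 .
\end{equation}
Then for each fixed $r'\in(0,r]$, w.h.p.
\[
\frac{\log d}{2(\kappa+5\eta)}\le\tau_{r'}\le\tau_r\le\frac{\log d}{2(\kappa-5\eta)},\qquad \tau_r-\tau_{r'}\le\frac2\kappa\log\frac{3r}{r'},\qquad q(\tau_r)\le\frac{9\eta}\kappa r .
\]
\end{lemma}
\begin{proof}
Let $N=C_1d^{-1/2}$. By \eqref{eq:zeta} and \eqref{eq:short}, the event $\|\Delta(t_0)\|+2\int_{t_0}^\infty e^{-4\eta(t-t_0)}\|\zeta\|\,dt\le N$ has probability as close to one as we wish if $C_1$ is large. On this event, integrating the three inequalities of Lemma~\ref{lem:cone} gives, for $t_0\le T\le t\le\tau_r$,
\[
\|\Delta(t)\|\le2Ne^{(\kappa+4\eta)t},\qquad q(t)\le\vartheta p(t)+Ne^{4\eta t},\qquad \|\Delta(t)\|\ge e^{(\kappa-4\eta)(t-T)}\Big(\tfrac12\|\Delta(T)\|-2Ne^{4\eta T}\Big).
\]
For the third bound we used the second one, in the form $p-\vartheta q\ge\frac12(p+q)-Ne^{4\eta T}$ at time $T$.

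The first bound gives the lower bound on $\tau_{r'}$. Since $4\eta\le\kappa/4$, \eqref{eq:seed} shows that for a large fixed $T$ the last bracket exceeds $d^{-1/2}$ with probability as close to one as we wish. This gives the upper bound on $\tau_r$. It follows that $Ne^{4\eta\tau_r}\to0$. The second bound at $t=\tau_r$, and the third with $T=\tau_{r'}$, give the remaining claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Here $\kappa=E_1-E_0$. We call $s\in\{\pm1\}^n$ a \emph{pattern} of $h\in\R^n$ if $s_\mu h_\mu\ge0$ for all $\mu$. With $D_s=\diag(D(s_\mu))$ and $X'=(Y_1,G)$, put
\[
A_s=\tfrac1nX^\top D_sX,\qquad A_s'=\tfrac1nX'^\top D_sX',\qquad \bar A_s=\tfrac1nG^\top D_sG,\qquad \cG=\tfrac1nGG^\top .
\]
The \emph{energy} of a unit vector is $E(w)=2F_n(w)\in[0,K]$. If $s$ is a pattern of $Xw$, then $E(w)=w^\top A_sw$ and $\cV(w)=(A_s-E(w))w$. Along the flow $\dot E=2\|\dot w\|^2$.

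By homogeneity, $w=W/\|W\|$, where $\dot W=\nabla F_n(W)$, and $\frac d{dt}\log\|W\|=E(w)$. We define $\bar W$ in the same way for the null flow and write $\bar E(t)=E(\bar w(t))$. Then $\bar E(0)\to(1+b)/2$ in probability. Since the speed is bounded and Lipschitz in time,
\begin{equation}\label{eq:speed}
\|\dot{\bar w}(t)\|^3\le C\big(\bar E(t+1)-\bar E(t)\big).
\end{equation}

\subsection{An upper bound on the energy}

For ReLU, maximizing $E$ is a non-negative PCA problem, and the next lemma adapts the Gaussian comparison bound of \cite{mr}. For $V\in(0,1)$ let
\[
\varphi_V(h)=\frac{D(h)h}{1-VD(h)}=\frac{r_1(V)}Vh+c_V|h|,\qquad c_V>0 .
\]
Put $\Psi(w)=\frac1nY_2^\top f'(Xw)$, $\Gamma_V(m)=\E[y_2\varphi_V(\xi_m)]$, and
\begin{equation}\label{eq:U}
U_V(m)=\frac{1-|m|^2}{\alpha V}+\E[\xi_m\varphi_V(\xi_m)]=z(V)-\frac{(1-\alpha\beta r_1(V))m_u^2+m_v^2}{\alpha V}+c_V\E\big[\xi_m|\xi_m|\big].
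\end{equation}
The last term is $O(|m|^3)$, by Lemma~\ref{lem:pop} applied to the odd function $h|h|$. It vanishes if $\xi_m$ is symmetric.

\begin{lemma}\label{lem:gordon}
Fix $V\in(0,1)$ and $\eta>0$. W.h.p., every unit vector $w$, with overlaps $m$, satisfies
\[
E(w)+(1-V)\big(\Psi(w)-\Gamma_V(m)\big)^2\le U_V(m)+\eta .
\]
In particular, $\sup_t\bar E(t)\le E_0+o_P(1)$.
\end{lemma}
\begin{proof}
The convex conjugate of $f$ is $f^*(\psi)=\psi^2/(2D(\psi))$, with domain $\psi\ge0$ if $b=0$. The left side is the value at $\psi=f'(Xw)$ of
\[
\frac2n\psi^\top Xw-\frac2n\sum_\mu f^*(\psi_\mu)+(1-V)\Big(\frac1n\psi^\top Y_2-\Gamma_V(m)\Big)^2 .
\]
We bound the maximum of this expression over unit vectors $w=(m,w')$ and over $\|\psi\|^2\le Kn$.

Condition on $Y$, and let $g,g'$ be independent standard Gaussian vectors. The processes $\psi^\top Gw'+\|\psi\|\|w'\|Z$ and $\|w'\|\psi^\top g+\|\psi\|g'^\top w'$ have equal variances, and the first has the larger covariances. By Slepian's inequality \cite[Section 3.3]{lt}, the first is at most as likely as the second to exceed a given continuous function somewhere. Restricting to $Z\ge0$, we may replace $\psi^\top Gw'$ by the second process at the cost of a factor $2$ in probability.

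Let $\xi=Ym+\|w'\|g$, and use $2\|\psi\|\|w'\|\|g'\|\le V\|\psi\|^2+(1-|m|^2)\|g'\|^2/V$. The function $\psi_\mu\mapsto2\psi_\mu\xi_\mu+V\psi_\mu^2-2f^*(\psi_\mu)$ is $2(1-V)$-strongly concave. Its maximum is $\xi_\mu\varphi_V(\xi_\mu)$, attained at $\varphi_V(\xi_\mu)$. The new expression is therefore at most
\[
\frac{(1-|m|^2)\|g'\|^2}{nV}+\frac1n\xi^\top\varphi_V(\xi)+(1-V)\Big[\Big(\frac1n\psi^\top Y_2-\Gamma_V(m)\Big)^2-\frac1n\|\psi-\varphi_V(\xi)\|^2\Big].
\]
By the uniform law of large numbers on the disc $|m|\le1$, the first two terms sum to $U_V(m)+o_P(1)$, and $\Gamma_V(m)=\frac1n\varphi_V(\xi)^\top Y_2+o_P(1)$. Since $\|Y_2\|^2/n\to1$, the bracket is at most $o_P(1)$ by Cauchy--Schwarz.
\end{proof}

\subsection{The spectrum for a fixed pattern}

We use the following form of the generalized Marchenko--Pastur theorem \cite{bs,sc}. Let $s$ be deterministic, with a fraction of plus signs tending to $\rho\in[0,1]$. The spectral law of $\bar A_s$ converges, together with its moments, to a compactly supported law that depends continuously on $\rho$ and has no atom in $(0,\infty)$. If $\rho=1/2$, the right edge of this law is $E_0$, $\|\bar A_s\|\to E_0$, and $\frac1n\Tr(z(V)-\bar A_s)^{-1}\to V$ for $V\in(0,V_0)$.

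We also use that normalized traces concentrate at speed $n^2$, as in \cite{gz}. For fixed $k$, the quantities
\begin{equation}\label{eq:words}
\tfrac1n\Tr(D_{s_k}\cG D_{s_{k-1}}\cdots\cG D_{s_1})\qquad\text{and}\qquad \tfrac1d\Tr(\bar A_{s_k}\cdots\bar A_{s_1})
\end{equation}
are $C_k/n$-Lipschitz in $G$, for the Frobenius norm, on the convex set $\|G\|^2\le Kn$. Apply Gaussian concentration to Lipschitz extensions, and take a union bound over the $2^{nk}$ choices of patterns. This shows that the quantities \eqref{eq:words} are within $o_P(1)$ of their means, \emph{uniformly in} $s_1,\dots,s_k$.

Call $s$ \emph{$\eta$-good} if $|\sum_\mu s_\mu|\le\eta n$ and, in the case $\alpha>\alpha_c$, also
\[
\|A_s\|,\ \|A_s'\|\in[E_1-\eta,E_1+\eta],\qquad x^\top A_sx\le(E_0+\eta)\|x\|^2\quad\text{for all }x\perp u .
\]
In that case, for $\eta\le\kappa/4$, interlacing shows that all other eigenvalues of $A_s$ and $A_s'$ are at most $E_0+\eta$. The top unit eigenvector $\phi_s$ of $A_s$ satisfies $E_1-\eta\le E_0+\eta+3K|u^\top\phi_s|$. We orient it so that
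\begin{equation}\label{eq:c0}
u^\top\phi_s\ge c_0:=\kappa/(6K).
\end{equation}
An event is \emph{flip-invariant} if it is unchanged when any rows of the matrix are multiplied by $-1$.

\begin{lemma}\label{lem:typical}
Let $b\in[0,1]$ and let $\eta>0$ be small. There is $c>0$ such that, for large $n$ and each $s$ with $|\sum s_\mu|\le cn$, there is a flip-invariant event $\mathcal T_s$, determined by $G$, with
\[
\PP(\mathcal T_s^c)\le e^{-cn},\qquad \PP(s\text{ is not $\eta$-good}\mid G)\le e^{-cn}\ \text{ on }\mathcal T_s .
\]
\end{lemma}
\begin{proof}
Only the case $\alpha>\alpha_c$ needs an argument. For $z>\|\bar A_s\|$, the Schur complement of $z-\bar A_s$ in $z-A_s$ is
\[
S_s(z)=zI_2-\tfrac1nY^\top M_s(z)Y,\qquad M_s(z)=D_s+\tfrac1nD_sG(z-\bar A_s)^{-1}G^\top D_s .
\]
By the Sherman--Morrison formula, the $\mu$-th diagonal entry of $M_s$ is $D(s_\mu)/(1-D(s_\mu)q_\mu)$. Here $q_\mu=\frac1ng_\mu^\top(z-\bar A_s^{(\mu)})^{-1}g_\mu$, and $\bar A_s^{(\mu)}$ omits sample $\mu$. If $\sum s_\mu=o(n)$ and $z=z(V)$ with $V<V_0$, then $\max_\mu|q_\mu-V|\to0$, so $\frac1n\Tr M_s(z)\to r_1(V)/V$.

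Let $\mathcal T_s$ be the event that $\|\bar A_s\|\le E_0+\eta/2$ and that $\frac1n\Tr M_s(z)$ is within a small tolerance of this limit at the three points $z=E_0+\eta$ and $z=E_1\pm\eta$. It is flip-invariant. The limits hold along every sequence with $\sum s_\mu=o(n)$. Hence, for small $c$ and large $n$, the medians are as close to the limits as we wish whenever $|\sum s_\mu|\le cn$. The function $\|\bar A_s\|^{1/2}$ is $n^{-1/2}$-Lipschitz in $G$, and $\frac1n\Tr M_s(z)$ is $Cn^{-1/2}$-Lipschitz on the convex set $\|\bar A_s\|\le E_0+\eta/2$. Gaussian concentration gives $\PP(\mathcal T_s^c)\le e^{-cn}$.

Given $G\in\mathcal T_s$, apply the Hanson--Wright inequality to $Y_1$, $Y_2$ and $Y_1+Y_2$. With probability at least $1-e^{-cn}$, at the three points, $S_s(z(V))$ is as close as we wish to
\begin{equation}\label{eq:schur}
z(V)I_2-\frac{r_1(V)}V\diag(1+\beta,1)=\frac1{\alpha V}\diag\big(1-\alpha\beta r_1(V),\,1\big).
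\end{equation}
The second diagonal entry is positive, which gives the bound on $u^\perp$. The first is negative at $E_1-\eta$, so $\|A_s\|\ge\|A_s'\|\ge E_1-\eta$. The matrix is positive definite at $E_1+\eta$, so $\|A_s\|\le E_1+\eta$.
\end{proof}

\subsection{The patterns of approximate critical points}

Let $B=G$, or let $B=X'$ with $\lambda$ symmetric. In both cases the law of $B$ is invariant under sign changes of its rows. Let $d'$ be the number of columns of $B$. A unit vector $w\in\R^{d'}$ is \emph{$\delta$-critical for $B$} if its energy $e=\frac1n(Bw)^\top f'(Bw)$ is at least $1/4$ and $\|\frac1nB^\top f'(Bw)-ew\|\le\delta$. The use of sign changes below is in the spirit of Wendel's argument \cite{wendel}.

\begin{lemma}[Counting patterns]\label{lem:count}
For every $\chi>0$ there are $\delta>0$ and a set $\mathcal S=\mathcal S(B)\subset\{\pm1\}^n$ with the following properties.
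\begin{enumerate}[label=(\alph*),nosep]
\item W.h.p., if $w$ is $\delta$-critical and $\|h-Bw\|\le\delta\sqrt n$, then every pattern of $h$ lies in $\mathcal S$ and differs from every pattern of $Bw$ in at most $\chi n$ places.
\item For large $n$, every $s$ and every flip-invariant event $\mathcal A$ determined by $B$ satisfy $\PP(s\in\mathcal S,\ \mathcal A)\le e^{\chi n}2^{-n}\PP(\mathcal A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\chi_1\le\chi/2$ so small that Hamming balls of radius $2\chi_1n$ have at most $e^{\chi n/3}$ points.

\textbf{Step 1 (few small preactivations).} We claim that there is $\theta>0$ such that, for small $\delta$, w.h.p.\ every $\delta$-critical $w$ satisfies
\begin{equation}\label{eq:few}
\#\{\mu:|(Bw)_\mu|\le\theta\}\le\chi_1n .
\end{equation}
Take a $\delta$-net of the sphere with at most $(3/\delta)^{d'}$ points. Suppose that $w$ violates \eqref{eq:few}, and that $\delta$ is small in terms of $\theta$ and $\chi_1$. Then the nearest net point $w'$ has energy at least $1/8$ and spherical gradient at most $C\delta$, and $h=Bw'$ has at least $\chi_1n/2$ entries in $[-2\theta,2\theta]$.

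For fixed $w'$, the entries of $h$ are independent with densities at most $1$. The last event thus has probability at most $2^n(4\theta)^{\chi_1n/2}$. Given $h$, the projection of $\frac1nB^\top f'(h)$ on $\{u,w'\}^\perp$ is an isotropic Gaussian vector in at least $d'-2$ dimensions, with variance $\|f'(h)\|^2/n^2$ per coordinate. When $\|h\|^2\le Kn$ and the energy is at least $1/8$, this variance is at least $1/(64Kn)$. So the gradient is at most $C\delta$ with conditional probability at most $(C'\delta)^{d'-2}$. The union bound is $\delta^{-2}C''^{\,n}(4\theta)^{\chi_1n/2}$, with $C''$ independent of $\delta$ and $\theta$. It tends to zero for small $\theta$.

\textbf{Step 2 (few eigenvalues in a window).} Choose $r\in(0,1)$ with $4Kr^2\le\chi_1\theta^2$, and then $\chi_2>0$ with $(5/r)^{\chi_2}\le e^{\chi/3}$. There is $\ell>0$ such that w.h.p., for all $s$ and all $e\ge1/4$, the matrix $\frac1nB^\top D_sB$ has at most $\chi_2n$ eigenvalues in $[e-\ell,e+\ell]$. Indeed, by the uniform concentration of \eqref{eq:words}, the spectral laws of all the $\bar A_s$ are uniformly close to a weakly compact family of laws with no atom in $(0,\infty)$. Interlacing transfers the bound to $A_s'$. Let $\Omega$ be the intersection of this event with $\{\|B\|^2\le Kn\}$. It is flip-invariant.

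\textbf{Step 3 (sign changes).} Let $\mathcal U_s$ be the set of unit vectors $w$ that satisfy \eqref{eq:few} and
\[
\|(\tfrac1nB^\top D_sB-e)w\|\le(1+\sqrt K)\delta\quad\text{for some }e\in[1/4,K].
\]
Let $\mathcal P_s$ be the set of patterns of vectors within $\delta\sqrt n$ of $B\,\mathcal U_s$. Define $\mathcal S=\{s:s\in\mathcal P_s\}$ on $\Omega$, and $\mathcal S=\emptyset$ otherwise.

For (a), let $s$ be a pattern of $h$. Wherever $s$ differs from a pattern of $Bw$, we have $|(Bw)_\mu|\le|h_\mu-(Bw)_\mu|$. Hence $\|D_sBw-f'(Bw)\|\le\delta\sqrt n$, so $w\in\mathcal U_s$ and $s\in\mathcal P_s$. The number of such places is at most $\chi_1n+\delta^2n/\theta^2$, which is at most $\chi n$ if $\delta\le r$.

For (b), we first bound $|\mathcal P_s|$ on $\Omega$. Take an $\ell/2$-grid of points $e_j$ in $[1/4,K]$. For small $\delta$, each $w\in\mathcal U_s$ lies within $r/4$ of the spectral subspace of one of the windows $[e_j-\ell,e_j+\ell]$. These subspaces have dimension at most $\chi_2n$. A maximal $r$-separated subset of $\mathcal U_s$ therefore has at most $C_\ell(5/r)^{\chi_2n}$ points. Each element of $\mathcal P_s$ is a pattern of a vector within $2r\sqrt{Kn}$ of $Bw'$, for one of these points $w'$. By \eqref{eq:few} and the choice of $r$, it is within Hamming distance $2\chi_1n$ of a fixed pattern of $Bw'$. Thus $|\mathcal P_s|\le e^{\chi n}$ for large $n$.

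Now multiply the rows of $B$ by signs $\varepsilon\in\{\pm1\}^n$. This leaves $\mathcal U_s$, $\Omega$ and $\mathcal A$ unchanged, and it replaces $\mathcal P_s$ by its entrywise product with $\varepsilon$. Averaging over $\varepsilon$ gives $\PP(s\in\mathcal S,\mathcal A)=2^{-n}\E[|\mathcal P_s|1_{\Omega\cap\mathcal A}]$, which proves (b).
\end{proof}

\begin{corollary}\label{cor:good}
For every small $\eta>0$ there is $\delta>0$ such that the following hold w.h.p.
\begin{enumerate}[label=(\alph*),nosep]
\item If $w$ is $\delta$-critical for $G$ and $\|h-Gw\|\le\delta\sqrt n$, then every pattern of $h$ is $\eta$-good and differs from every pattern of $Gw$ in at most $\eta n$ places.
\item If $\alpha>\alpha_c$ and $\lambda$ is symmetric, no $\delta$-critical point for $X'$ has energy in $(E_0+2\eta,E_1-2\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\mathcal T_s=\emptyset$ for the patterns not covered by Lemma~\ref{lem:typical}. By Hoeffding's inequality, $2^{-n}\sum_s\PP(\mathcal T_s^c)\le e^{-c'n}$ for some $c'\in(0,c]$. Apply Lemma~\ref{lem:count} with $\chi<\min(c',\eta)$. As $\mathcal S(G)$ is independent of $Y$, the expected number of $s\in\mathcal S(G)$ that are not $\eta$-good is at most
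\[
\sum_s\PP(s\in\mathcal S,\mathcal T_s^c)+e^{-cn}\E|\mathcal S|\le2e^{(\chi-c')n}.
\]
This proves (a). For (b), the event that $A_s'$ has an eigenvalue in $(E_0+\eta,E_1-\eta)$ is flip-invariant, and its probability averaged over $s$ is at most $2e^{-c'n}$. So w.h.p.\ it occurs for no $s\in\mathcal S(X')$. The energy of a $\delta$-critical point with pattern $s$ is within $\delta$ of an eigenvalue of $A_s'$, and we may take $\delta\le\eta$.
\end{proof}

\subsection{The response of the flow}

For a measurable path of patterns $s(t)$, define $\dot J=A_{s(t)}J$ and $\dot{\bar J}=\bar A_{s(t)}\bar J$, both started at the identity. The \emph{null path} is $s(t)=\operatorname{sign}(G\bar w(t))$, with $\operatorname{sign}0=1$.

\begin{lemma}[Growth of the response]\label{lem:response}
For every $\eta>0$ there is $C$ such that the following hold for each fixed $T$.
\begin{enumerate}[label=(\alph*),nosep]
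\item W.h.p.\ over $G$, we have $\Tr\bar J(T)\ge0$ for every path, and $\frac1d\Tr\bar J(T)\ge e^{(E_0-\eta)T-C}$ for the null path of every initial point with energy at least $1/4$.
\item If $\alpha>\alpha_c$, then w.h.p.\ $J_{11}(T)\ge e^{(E_1-\eta)T-C}$ for the null path.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1 (a nonnegative series).} For deterministic patterns, let $\mathsf t(s_1,\dots,s_k)$ be the mean of the first quantity in \eqref{eq:words}. That quantity is a polynomial with nonnegative coefficients in independent centered Gaussians, so $\mathsf t\ge0$. For $\varrho\in\{1,1+\beta\}$ and an interval $I$, define
\[
P_\varrho(s_1,\dots,s_k)=\sum\ \prod_{\text{blocks }\{i,\dots,j\}}\varrho\,\mathsf t(s_i,\dots,s_j),\qquad R_\varrho(I)=1+\sum_{k\ge1}\int_{\substack{t_1<\dots<t_k\\ t_i\in I}}P_\varrho(s(t_1),\dots,s(t_k))\,dt,
\]
where the first sum runs over all splittings of $\{1,\dots,k\}$ into consecutive blocks. Since $\E\|\cG\|^k\le(C(1+k/n))^k$, the series converges uniformly over paths and over large $n$, for $I$ of fixed length. It has three properties.
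\begin{itemize}[nosep]
\item $R_\varrho(I)\ge1$.
\item $R_\varrho(I\cup I')\ge R_\varrho(I)R_\varrho(I')$ for adjacent intervals. To see this, keep only the splittings that separate the times in $I$ from those in $I'$.
\item If every $s(t)$ is changed in at most $\chi n$ places, $R_\varrho(I)$ changes by an amount that tends to $0$ with $\chi$, uniformly in the path and in large $n$. Indeed, by a rank bound, $\mathsf t(s_1,\dots,s_k)$ changes by at most $k\chi\E\|\cG\|^{k-1}$.
\end{itemize}

\textbf{Step 2 (identification).} We have
\[
(A_{s_k}\cdots A_{s_1})_{11}=\tfrac1nY_1^\top D_{s_k}\big(\cG+\tfrac1nYY^\top\big)D_{s_{k-1}}\cdots\big(\cG+\tfrac1nYY^\top\big)D_{s_1}Y_1 .
\]
Expanding gives a sum, over splittings, of the $(1,1)$ entries of products of $2\times2$ matrices $\frac1nY^\top D_{s_j}\cG\cdots\cG D_{s_i}Y$. Suppose that the patterns are functions of $(G,\bar W(0))$. Conditionally on these variables, the entries of each such matrix have variance $O(1/n)$. By the uniform concentration of \eqref{eq:words}, the matrix equals $\mathsf t(s_i,\dots,s_j)\diag(1+\beta,1)+o_P(1)$. Hence $(A_{s_k}\cdots A_{s_1})_{11}=P_{1+\beta}+o_P(1)$.

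Apply the same computation to deterministic patterns, with $Y$ replaced by a standard Gaussian matrix. The columns of $X$ are then exchangeable, so $\E\frac1d\Tr(A_{s_k}\cdots A_{s_1})=P_1+o(1)$, uniformly in the patterns. Replacing each $A_s$ by $\bar A_s$ is a perturbation of bounded rank. So the second quantity in \eqref{eq:words} equals $P_1+o_P(1)$, uniformly in the patterns. Inserting both estimates in the time-ordered series for $\bar J$ and $J$, whose $k$-th terms have norm at most $(KT)^k/k!$, we get
\begin{equation}\label{eq:R}
\begin{aligned}
\tfrac1d\Tr\bar J(T)&=R_1([0,T])+o_P(1)&&\text{uniformly over paths},\\
J_{11}(T)&=R_{1+\beta}([0,T])+o_P(1)&&\text{for a path determined by }(G,\bar W(0)).
\end{aligned}
\end{equation}

\textbf{Step 3 (windows with little motion).} Consider a deterministic constant path $s$ with $\lfloor n/2\rfloor$ plus signs. By permutation invariance, $R_\varrho$ does not depend on which one. Then $\bar J(L)=e^{L\bar A_s}$ and $J(L)=e^{LA_s}$. The limiting spectral law of $\bar A_s$ has right edge $E_0$. If $\alpha>\alpha_c$, Lemma~\ref{lem:typical} and \eqref{eq:c0} give $J_{11}(L)\ge c_0^2e^{(E_1-\eta/2)L}$ w.h.p. By \eqref{eq:R}, we can fix $L\ge1$ such that, for large $n$,
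\[
R_1([0,L])\ge2e^{(E_0-\eta)L},\qquad\text{and, if }\alpha>\alpha_c,\quad R_{1+\beta}([0,L])\ge2e^{(E_1-\eta)L}.
\]
For some $\chi>0$, the same bounds without the factor $2$ hold for all paths that stay within Hamming distance $\chi n$ of such a constant path.

Cut time into windows of length $L$. Call a window \emph{quiet} if $\bar E$ increases by less than $\delta'$ on it. At most $K/\delta'$ windows are not quiet. On a quiet window, $\bar w$ moves by at most $\sqrt{L\delta'}$, and its starting point is $C\delta'^{1/3}$-critical by \eqref{eq:speed}. For small $\delta'$, Corollary~\ref{cor:good}(a) shows that the null path on this window stays within $\chi n$ of a constant path as above. Multiply the bounds over the quiet windows in $[0,T]$, use $R_\varrho\ge1$ on the rest, and apply \eqref{eq:R}.
\end{proof}

The vector field of $\bar W$ is $K$-Lipschitz, and it is the gradient of a convex function. Hence
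\begin{equation}\label{eq:bilip}
\bar W(0)\mapsto\bar W(t)\ \text{ is an $e^{Kt}$-Lipschitz bijection with a $1$-Lipschitz inverse.}
\end{equation}

\begin{lemma}[The null flow reaches the maximal energy]\label{lem:null}
For every $\eta>0$ there is $t_0$ such that w.h.p., for all $t\ge t_0$, $|\bar E(t)-E_0|\le\eta$ and $\|\dot{\bar w}(t)\|\le\eta$.
\end{lemma}
\begin{proof}
Fix $T$ and $\eta'>0$, and condition on $G$. By \eqref{eq:bilip} and Fubini's theorem, almost every initial point has the property that $G\bar W(t)$ has no zero entry for almost every $t$. At such a point, the map $\bar W(0)\mapsto\bar W(T)$ has derivative $\bar J(T)$, computed along the null path. Gaussian integration by parts and Lemma~\ref{lem:response}(a) give, w.h.p.\ over $G$,
\[
\E\big[\|\bar W(T)\|^2\mid G\big]^{1/2}\ge\E\big[\bar W(0)^\top\bar W(T)\mid G\big]=\E\big[\tfrac1d\Tr\bar J(T)\mid G\big]\ge\tfrac12e^{(E_0-\eta')T-C}.
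\]
By the Gaussian Poincar\'e inequality, $\|\bar W(T)\|$ has conditional variance at most $e^{2KT}/d$. So w.h.p.\ $\|\bar W(T)\|\ge\frac14e^{(E_0-\eta')T-C}$. On the other hand, $\|\bar W(T)\|\le\|\bar W(0)\|e^{T\bar E(T)}$, because $\bar E$ is nondecreasing. Thus $\bar E(T)\ge E_0-\eta'-C'/T$ w.h.p., with $C'$ independent of $T$. Take $\eta'$ small and $T$ large, and conclude by Lemma~\ref{lem:gordon} and \eqref{eq:speed}.
\end{proof}

\subsection{Initial growth of the signal}

Put $\Theta=W-\bar W$ and $\Delta=\Theta/\|\bar W\|$. Then $w=(\bar w+\Delta)/\|\bar w+\Delta\|$, and
\begin{equation}\label{eq:Delta}
\dot\Delta=(\tilde A-\bar E)\Delta+\zeta,\qquad \tilde A(t)=\tfrac1nX^\top\tilde D(t)X,\qquad \tilde D(t)=\int_0^1D_{s(t,\rho)}\,d\rho,
\end{equation}
where $s(t,\rho)=\operatorname{sign}(X(\bar w(t)+\rho\Delta(t)))$. In particular \eqref{eq:short} holds.

\begin{lemma}\label{lem:seed}
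If $\alpha>\alpha_c$, then $\Delta$ satisfies \eqref{eq:seed}.
\end{lemma}
\begin{proof}
Fix $T$ and let $s(t)$ be the null path. We have $\dot\Theta=\tilde A\Theta+\|\bar W\|\zeta$. Let $\Theta^\circ$ solve the same equation with $A_{s(t)}$ in place of $\tilde A$, from the same initial value $(W_1(0),W_2(0),0)$. Both are $O_P(d^{-1/2})$, uniformly on $[0,T]$. Let $\pi(t)$ be the fraction of diagonal entries where $\tilde D(t)\ne D_{s(t)}$. Duhamel's formula and H\"older's inequality give
\begin{equation}\label{eq:duhamel}
\|\Theta(T)-\Theta^\circ(T)\|\le C_T\Big(\int_0^T\pi(t)^{1/3}dt\Big)^{3/4}\Big(\int_0^T\tfrac1n\|X\Theta^\circ(t)\|_4^4\,dt\Big)^{1/4}.
\end{equation}

\emph{The first factor is $o_P(1)$.} Fix $t\le T$ and $\chi>0$. By \eqref{eq:bilip}, the density of $\bar W(t)$ given $G$ is at most $(d/2\pi)^{(d-2)/2}$. W.h.p.\ $\bar W(t)$ lies in the shell $1/2\le\|x\|\le2e^{KT}$. For a fixed $x$ in this shell, $Gx$ has at least $\chi n$ entries in $[-\theta,\theta]$ with probability at most $2^n(2\theta)^{\chi n}$. Integrating over the shell, the same event for $G\bar W(t)$ has probability at most $C_T^n(2\theta)^{\chi n}+o(1)$, which tends to zero for small $\theta$. An entry counted by $\pi(t)$ satisfies $|(G\bar W)_\mu|\le|(X\Theta)_\mu|$. So $\pi(t)\le\chi+K\|\Theta(t)\|^2/\theta^2$ w.h.p. Hence $\pi(t)\to0$ in probability, and bounded convergence applies.

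\emph{The second factor is $O_P(d^{-1/2})$.} Let $x(t)\in\R^2$ be the first two coordinates of $\Theta^\circ(t)$. Solving for the other coordinates gives
\[
X\Theta^\circ(t)=Yx(t)+\int_0^t\mathcal K(t,t')Yx(t')\,dt',\qquad \mathcal K(t,t')=\tfrac1nG\bar J(t)\bar J(t')^{-1}G^\top D_{s(t')} .
\]
The matrices $\mathcal K(t,t')$ have bounded norm and are independent of $Y$. Hence $\E_Y\|\mathcal K(t,t')Y_j\|_4^4\le C_Tn$ for $j=1,2$. Since $\sup_{t\le T}|x(t)|=O_P(d^{-1/2})$, the claim follows.

By \eqref{eq:duhamel}, $\Theta_1(T)=J_{11}(T)W_1(0)+\Xi+o_P(d^{-1/2})$, where $(J_{11}(T),\Xi)$ is independent of $W_1(0)\sim\mathcal N(0,1/d)$. By Lemma~\ref{lem:gordon}, $\|\bar W(T)\|\le2e^{E_0T}$ w.h.p. Lemma~\ref{lem:response}(b) with $\eta=\kappa/4$ now bounds the probability in \eqref{eq:seed} by $Ce^{-\kappa T/4}+o(1)$, with $C$ independent of $T$.
\end{proof}

\subsection{Conclusion of the proof}

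\noindent\textbf{First item.} If $\alpha<\alpha_c$, then $\alpha\beta r_1(V_0)<1$. By \eqref{eq:U}, $U_{V_0}(m)\le E_0-c|m|^2$ for small $|m|$. Fix a small $\epsilon>0$. By Lemma~\ref{lem:gordon}, w.h.p.\ every $w$ with $|m|=\epsilon$ has energy at most $E_0-c\epsilon^2/2$. By Lemma~\ref{lem:null} and \eqref{eq:short}, there is a fixed $t_0$ such that w.h.p.\ $E(w(t_0))>E_0-c\epsilon^2/2$ and $|m(t)|<\epsilon$ on $[0,t_0]$. The energy is nondecreasing, so $|m(t)|$ never reaches $\epsilon$.

\medskip\noindent\textbf{Second item.} We first show that, for every $\eta\in(0,\kappa/16]$, the hypotheses of Lemma~\ref{lem:escape} hold with suitable $r$ and $t_0$. Let $\eta'>0$ be small, and take $\delta$ from Corollary~\ref{cor:good} for $\eta'$. By Lemma~\ref{lem:null}, we can choose an integer $t_0$ and $r\le1/4$ such that w.h.p.\ the following holds for all integers $j\ge t_0$ and all $t\in[j,j+1]$:
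\begin{itemize}[nosep]
\item $\bar w(j)$ is $\delta$-critical for $G$, and $|\bar E(t)-E_0|\le\eta'$;
\item $G\bar w(t)$ is within $\delta\sqrt n/2$ of $G\bar w(j)$, and so is $X(\bar w(t)+\rho\Delta(t))$ if $t\le\tau_r$ and $\rho\in[0,1]$.
\end{itemize}
Let $s,s'$ be patterns of two such vectors $h,h'$. The entrywise maximum $s\vee s'$ is a pattern of $h\vee h'$, which is within $\delta\sqrt n$ of $G\bar w(j)$. So $s$, $s'$ and $s\vee s'$ are all $\eta'$-good. Since $A_{s\vee s'}\succeq A_s,A_{s'}$, both $\phi_s$ and $\phi_{s'}$ have Rayleigh quotient at least $E_1-\eta'$ for $A_{s\vee s'}$. The spectral gap of this matrix and \eqref{eq:c0} give $\|\phi_s-\phi_{s'}\|\le C\sqrt{\eta'}$.

Let $\phi(j)$ be the top eigenvector for the pattern of $G\bar w(j)$, and interpolate along great circles. Then $\phi(t)$ is $C\sqrt{\eta'}$-Lipschitz and $u^\top\phi(t)\ge c_0$. For $t\in[t_0,\tau_r]$, every $A=A_{s(t,\rho)}$ satisfies
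\begin{equation}\label{eq:gap}
\|A\phi(t)-E_1\phi(t)\|\le C\sqrt{\eta'},\qquad A\preceq E_0+C\sqrt{\eta'}\ \text{ on }\phi(t)^\perp .
\end{equation}
The same holds for their average $\tilde A$. Hence $\tilde A-\bar E$ is within $C\sqrt{\eta'}$, in operator norm, of a matrix $H$ as in Lemma~\ref{lem:cone}. For small $\eta'$, \eqref{eq:Delta} and Lemma~\ref{lem:seed} show that Lemma~\ref{lem:escape} applies.

Fix one small $\eta$, with the corresponding $r$, and set $T=\tau_r$. We have $q(T)\le9\eta r/\kappa$. If $\eta$ is small enough, this and \eqref{eq:gap} give
\[
|u^\top\Delta(T)|\ge c_0r/2,\qquad \Delta(T)^\top(A_{s(T,\rho)}-E_0)\Delta(T)\ge\kappa r^2/2\quad\text{for all }\rho\in[0,1].
\]
In particular $|m_u(T)|\ge c_0r/4$. Now apply Lemma~\ref{lem:escape} again, with an arbitrarily small $\tilde\eta$ and a radius $\tilde r\le r$. The first application gives $0\le T-\tau_{\tilde r}=O(1)$, and the second locates $\tau_{\tilde r}$. Hence $T/\log d\to1/(2\kappa)=c_\star$. Since $\tilde r$ can be arbitrarily small, we also get $\sup_{t\le c\log d}|m(t)|\to0$ for $c<c_\star$.

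It remains to prove that recovery persists. Let $Q(x)=2F_n(x)-E_0\|x\|^2$. Taylor's formula with integral remainder gives, at time $T$,
\[
Q(\bar w+\Delta)\ge(\bar E-E_0)+2\Delta^\top\big(\dot{\bar w}+\zeta+(\bar E-E_0)\bar w\big)+\kappa r^2/2 .
\]
As $T\to\infty$, Lemma~\ref{lem:null} shows that $\bar E(T)-E_0$ and $\dot{\bar w}(T)$ are $o_P(1)$. So is $\zeta(T)$, because $\zeta$ is Lipschitz in time and $\int_0^{\log^2d}\|\zeta\|^2dt=o_P(1)$ by \eqref{eq:zeta}. Dividing by $\|\bar w+\Delta\|^2\le25/16$, we find that w.h.p.
\begin{equation}\label{eq:above}
E(w(t))\ge E_0+c_1\quad\text{for all }t\ge T,\qquad c_1=\kappa r^2/4 .
\end{equation}
The function $U_{V_0}$ is continuous and $U_{V_0}(0)=E_0$. By Lemma~\ref{lem:gordon}, \eqref{eq:above} keeps $m(t)$ away from $0$. If $\nu$ is symmetric, then \eqref{eq:U} gives $U_{V_0}(0,m_v)\le E_0$ for all $m_v$, so $m_u(t)$ stays away from $0$.

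\medskip\noindent\textbf{Third item.} We claim that for some $\epsilon'>0$, w.h.p.\ no unit vector $w$ satisfies
\begin{equation}\label{eq:none}
E(w)\ge E_0+c_1,\qquad|m_v|\le\epsilon',\qquad\|\cV(w)\|\le\epsilon' .
\end{equation}
Fix a small $\eta>0$, and then a sufficiently small $\epsilon'\le\eta$. Suppose that $w$ satisfies \eqref{eq:none}. Let $w'$ be its normalized projection on $v^\perp$, with overlaps $(m_u',0)$. Then $w'$ is $C\epsilon'$-critical for $X'$, with energy at least $E_0+c_1/2$, and $|\Psi(w')|=|v^\top\cV(w')|\le C\epsilon'$. Corollary~\ref{cor:good}(b) gives $E(w')\ge E_1-2\eta$.

Since $\lambda$ is symmetric, $U_V(m_u',0)=\frac{1-m_u'^2}{\alpha V}+(1+\beta m_u'^2)\frac{r_1(V)}V$. Using $(r_1/V)'=r_2/V^2$ and \eqref{eq:constants},
\[
U_V(m_u',0)=E_1+\frac{1+\alpha\beta r_2(V_1)}{\alpha V_1^2}\,(m_u'^2-m_\star^2)(V-V_1)+O\big((V-V_1)^2\big).
\]
Lemma~\ref{lem:gordon} at $V=V_1\pm\sqrt\eta$ gives $|m_u'^2-m_\star^2|\le C\sqrt\eta$. At $V=V_1$ it gives $|\Gamma_{V_1}(m_u',0)|\le C\sqrt\eta$. But $\Gamma_{V_1}(m_u',0)=c_{V_1}c_\nu\E[\nu|m_u'\lambda+Z|]$ is a fixed positive multiple of $\gamma(m_u')$, and $\gamma$ is even and continuous. For small $\eta$ this contradicts $\gamma(m_\star)\neq0$, which proves the claim.

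By \eqref{eq:above} and the claim, $\|\dot w(t)\|>\epsilon'$ whenever $t\ge T$ and $|m_v(t)|<\epsilon'$. Since $2\int_0^\infty\|\dot w\|^2dt\le K$, these times have measure at most $K/(2\epsilon'^2)$. They form a bounded set, because a Lipschitz and square integrable function tends to zero. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here $\kappa=\beta\hat f_2$ and $\Delta=w-\bar w$, so that $\dot\Delta=\cV(w)-\cV(\bar w)+\zeta$ and $|m|\le\|\Delta\|$. Let $F=\E F_n$ and $\cV_\infty=\E\cV$. Constants do not depend on $n/d\ge1$.

\medskip\noindent\textbf{Uniform concentration.} We need a variant of the uniform convergence results of \cite{mbm} without logarithmic factors. Let $A_n(w)=\frac1n\sum_\mu f''(w^\top x_\mu)x_\mu x_\mu^\top$. We claim that for each $\eta'>0$, if $n/d$ is large enough, then w.h.p.\ $\sup_{w\in\R^d}\|A_n(w)-\E A_n(w)\|\le\eta'$.

Since $f''$ has bounded variation, it is a constant plus a finite signed mixture of indicators of half-lines. So it suffices to treat the weights $1\{w^\top x\ge t\}$, uniformly in $(w,t)$. For $e$ in a $1/4$-net of the sphere with at most $9^d$ points, write
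\[
(e^\top x)^2=\int_0^M1\{(e^\top x)^2>\rho\}\,d\rho+\big((e^\top x)^2-M\big)_+ .
\]
The sets $\{w^\top x\ge t,\ (e^\top x)^2>\rho\}$ form a class of VC dimension $O(d)$. W.h.p.\ the first term therefore contributes a uniform deviation of at most $CM\sqrt{d/n}$. By Bernstein's inequality, w.h.p.\ the true and empirical means of the second term are at most $Ce^{-cM}+C\sqrt{d/n}$ on the whole net. Choosing $M$ and then $n/d$ proves the claim.

Also, $\nabla F_n(0)-\nabla F(0)=f'(0)\frac1n\sum_\mu x_\mu$ has norm $O(\sqrt{d/n})$ w.h.p. Integrating along segments, we find that $\cV-\cV_\infty$ has sup norm and Lipschitz constant at most $C\eta'$ on the unit ball.

\medskip\noindent\textbf{Linearization.} Let $w_0\perp u,v$ be a unit vector. Then $\nabla F(w_0)=\hat f_2w_0$, and $\nabla^2F(w_0)$ is $\hat f_2(I+\beta uu^\top)$ plus a multiple of $w_0w_0^\top$. So the Jacobian of $\cV_\infty$ at $w_0$ is $\kappa uu^\top-2\hat f_2w_0w_0^\top$. Moreover,
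\[
\|\nabla^2F(w)-\nabla^2F(w_0)\|\le C\big(\E|f''(w^\top x)-f''(w_0^\top x)|^2\big)^{1/2}.
\]
This tends to zero with $\|w-w_0\|$, uniformly in $d$, because $f''$ is bounded and almost everywhere continuous and $w_0^\top x$ is standard Gaussian. Unit vectors $w,w'$ within $r$ of $w_0$ satisfy $|w_0^\top(w-w')|\le r\|w-w'\|$. Therefore, given $\eta>0$, if $r\le1/4$ is small and $n/d$ is large, then w.h.p.
\begin{equation}\label{eq:lin}
\|\cV(w)-\cV(w')-\kappa uu^\top(w-w')\|\le\eta\|w-w'\|
\end{equation}
for all such $w_0,w,w'$. In addition, $F(w)=\Phi(m)$ on the sphere, so Lemma~\ref{lem:pop} gives
\begin{equation}\label{eq:mv}
|\dot m_v-c_\nu\gamma(m_u)|\le C|m||m_v|+C\eta' .
\end{equation}

\medskip\noindent\textbf{Escape when $\kappa>0$.} Take $\eta=\kappa/16$. By \eqref{eq:lin}, Lemma~\ref{lem:cone} applies on $[0,\tau_r]$ with $\phi=u$ and $H=\kappa uu^\top$.

To check \eqref{eq:seed}, condition on everything except $W_1(0)$. We may assume that the other coordinates of $W(0)$ have norm in $[1/2,2]$. Consider two values of $W_1(0)$, at distance $\ell$, for both of which $\tau_r>T$ and $\|\Delta(T)\|\le e^{\kappa T/2}d^{-1/2}$. They have the same null flow. The difference of the two trajectories satisfies Lemma~\ref{lem:cone} with $\zeta=0$. The two initial points lie on one half great circle through $\pm u$ and have $|m_u|\le1/4$, so initially $q\le p$ and $p\ge c\ell$. Hence $\frac c2\ell e^{3\kappa T/4}\le2e^{\kappa T/2}d^{-1/2}$. The set of such values thus has probability at most $Ce^{-\kappa T/4}$. Together with \eqref{eq:short}, this proves \eqref{eq:seed}.

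Lemma~\ref{lem:escape} now gives $\tau_r=\Theta(\log d)$ and $q(\tau_r)\le9r/16$. So $|m_u(\tau_r)|\ge3r/4$ w.h.p.

\medskip\noindent\textbf{First item.} The analytic function $\gamma$ is not identically zero. Choose $r$ so small that $\gamma$ has no zero with $0<|m_u|\le r$. The speed of the flow is bounded, so $r/2\le|m_u|\le r$ on $I=[\tau_r-cr,\tau_r]$. On $I$, the force $c_\nu\gamma(m_u)$ has a fixed sign and modulus at least some $\gamma_r>0$. If $|m_v|\le\epsilon$ on all of $I$, then \eqref{eq:mv} gives $2\epsilon\ge cr(\gamma_r-C\epsilon-C\eta')$. This is false for small $\epsilon\le r/2$ and small $\eta'$. So both overlaps are at least $\epsilon$ in modulus at some time in $I$.

\medskip\noindent\textbf{Second item.} Now $\gamma\equiv0$. Choose $r$ so small that \eqref{eq:mv} gives $|\dot m_v|\le\frac\kappa4|m_v|+C\eta'$ up to $T=\tau_r$. Let $r'<r$. Up to $\tau_{r'}$ we have $|m_v|\le r'$. Since $\tau_r-\tau_{r'}\le\frac2\kappa\log(3r/r')$, Gr\"onwall's inequality gives $\sup_{t\le T}|m_v|\le(r'+C\eta')\sqrt{3r/r'}$. Choose $r'$ and then $\eta'$ to make this at most $\delta$.

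\medskip\noindent\textbf{Third item.} If $\kappa\le0$, then \eqref{eq:lin} gives $\frac d{dt}\|\Delta\|\le\eta\|\Delta\|+\|\zeta\|$ up to $\tau_r$. By \eqref{eq:zeta}, $\sup_{t\le\tau_r}e^{-\eta t}\|\Delta(t)\|=O_P(d^{-1/2})$. Take $\eta=1/(4L)$. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Here $f(z)=z^2/2+\varsigma^2f_1(z)$, with $f_1'(z)=-\frac\omega2\sin(2\omega z+\pi/4)$. Put $\Sigma=X^\top X/n$ and $N(w)=\frac1nX^\top f_1'(Xw)$. The map $N$ is bounded and Lipschitz, uniformly in $d$.

Let $\Lambda_1\ge\Lambda_2$ be the two largest eigenvalues of $\Sigma$, and let $\phi$ be a top unit eigenvector. For $b=1$ we have $A_s=\Sigma$ and $\alpha_c=1/\beta^2$; below, $E_0,E_1,V_1$ refer to this case. By Lemma~\ref{lem:typical}, $\Lambda_1\to E_1$ in probability, and w.h.p.\ $\kappa:=\Lambda_1-\Lambda_2\ge(E_1-E_0)/2$ and $|\phi_1|\ge c_0$. In Steps 1 and 2 we condition on the data.

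\medskip\noindent\textbf{Step 1 (escape).} We have $w=W/\|W\|$, where $\dot W=\Sigma W+\varsigma^2\|W\|N(W/\|W\|)$. The last term is $C\varsigma^2$-Lipschitz. Let $\varsigma$ be small. While $|\phi^\top w|\le1/4$, the norm $\|W\|$ grows at rate at most $\Lambda_2+\kappa/8$.

Consider two solutions $W,W'$ whose initial values differ by $\ell\phi$. Lemma~\ref{lem:cone}, applied to $e^{-\Lambda_2t}(W-W')$ with $H=\Sigma-\Lambda_2$ and $\zeta=0$, gives $\|W(t)-W'(t)\|\ge|\ell|e^{(\Lambda_1-\kappa/8)t}$. Fix the component of $W(0)$ orthogonal to $\phi$. The values of $\phi^\top W(0)$ for which $\|W(0)\|\le2$ and $|\phi^\top w|\le1/4$ on $[0,\kappa^{-1}\log d]$ then lie in an interval of length $4d^{-3/4}$. Such an interval has vanishing probability. So w.h.p.\ $|\phi^\top w|$ exceeds $1/4$ at some time before $\kappa^{-1}\log d$. Orient $\phi$ so that $p=\phi^\top w$ is positive at that time.

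\medskip\noindent\textbf{Step 2 (relaxation).} Let $w_\perp=w-p\phi$ and $q=\|w_\perp\|$. While $p>0$, the flow satisfies
\[
\dot p\ge\kappa p(1-p^2)-C\varsigma^2,\qquad \dot q\le-\kappa p^2q+C\varsigma^2 .
\]
So $p$ stays above $1/4$, and after a bounded time $q\le C\varsigma^2$ forever. From then on,
\[
\dot w_\perp=-(\Lambda_1-\Sigma)w_\perp+\varsigma^2(I-\phi\phi^\top)N(\phi)+O(\varsigma^4).
\]
Let $\mathcal R$ be the pseudo-inverse of $\Lambda_1-\Sigma$. After a further bounded time, and at all later times,
\begin{equation}\label{eq:pert}
w(t)=\phi+\varsigma^2\mathcal RN(\phi)+O(\varsigma^4).
\end{equation}
In particular $|m_u|\ge c_0/2$.

\medskip\noindent\textbf{Step 3 (the hidden overlap).} Let $M=E_1(E_1-\cG)^{-1}$, which is $M_s(E_1)$ for $b=1$. For $j=1,2$, the traces $\frac1n\Tr M^j$ converge to constants $\mu_j\ge1$, and
\begin{equation}\label{eq:gram}
\tfrac1nY^\top M^jY\to\mu_j\diag(1+\beta,1).
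\end{equation}
The vector $(\phi_1,\phi_2)$ lies in the kernel of the Schur complement at $\Lambda_1$. By \eqref{eq:schur}, this complement tends to $\diag(0,1)/(\alpha V_1)$. Hence $\phi_2=o_P(1)$. The eigenvector equation then gives $X\phi=\phi_1MY_1+o_P(\sqrt n)$. Since $\|X\phi\|^2=n\Lambda_1$, $|\phi_1|$ converges to a positive constant.

Let $\psi=\big(0,\,1,\,(E_1-G^\top G/n)^{-1}G^\top Y_2/n\big)$. Then $X\psi=MY_2$, and $(E_1-\Sigma)\psi=v/(\alpha V_1)+o_P(1)$ by \eqref{eq:schur}. Also $\psi^\top\phi=(X\psi)^\top X\phi/(n\Lambda_1)=o_P(1)$ by \eqref{eq:gram}. Thus $\mathcal Rv=\alpha V_1\psi+o_P(1)$, and
\[
v^\top\mathcal RN(\phi)=\frac{\alpha V_1}n(MY_2)^\top f_1'(\phi_1MY_1)+o_P(1).
\]

The matrix $M$ is independent of $Y$, and its law is invariant under orthogonal conjugation. By \eqref{eq:gram}, the projection of $MY$ on the column span of $Y$ is $\mu_1Y+o_P(\sqrt n)$. Given $Y$, the law of the remainder is invariant under rotations that fix this span, and its Gram matrix is $n(\mu_2-\mu_1^2)\diag(1+\beta,1)+o_P(n)$. The remainder can therefore be coupled, within $o_P(\sqrt n)$, with two independent isotropic Gaussian columns that are independent of $Y$. The law of large numbers gives
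\[
v^\top\mathcal RN(\phi)=c_2\,\E[\nu f_1'(\pm c_3\lambda+c_4Z)]+o_P(1)=-\frac{c_2\omega}2e^{-2\omega^2c_4^2}\,\E\big[\nu\sin(\pm2\omega c_3\lambda+\pi/4)\big]+o_P(1).
\]
Here the sign is that of $\phi_1$, and $c_2,c_3,c_4>0$ do not depend on $\omega$ or $\varsigma$. With $k=k^\star$, the last expectation equals
\[
\frac{(\pm2\omega c_3)^k}{k!}\sin\Big(\frac\pi4+\frac{k\pi}2\Big)\E[\lambda^k\nu]+O(\omega^{k+1}).
\]
For small $\omega>0$ it is nonzero for both signs. Fix such an $\omega$. By \eqref{eq:pert}, w.h.p.\ $|m_v(t)|\ge c\varsigma^2-C\varsigma^4-o(1)$ for all $t\ge C\log d$. Taking $\varsigma$ small completes the proof. \qed

\end{document}
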